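# Optimizing pred(25) Is NP-Hard: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pred(25) criterion rates a model by the number of observations that it predicts to within 25%. Ceberio, Kosheleva, and Kreinovich showed that fitting a linear model by this criterion is NP-hard when the number of parameters is part of the input, and that the same holds for every rational tolerance $\alpha\in(0,1)$. We give a simpler proof of their theorem, by reduction from exact cover by 3-sets. The data in the reduction consist of zeros and ones and do not depend on $\alpha$. Correctness follows from one observation: whatever the parameters are, the badly predicted data points describe a cover.

## 1 Formulation of the Problem

**Fitting a linear model.** Suppose that we want to predict a quantity $y$, such as the cost of a software project, from quantities $x_1,\ldots,x_n$. We have $K$ past observations $(x_{1k},\ldots,x_{nk},y_k)$. A linear model with parameters $c_1,\ldots,c_n$ produces the predictions

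$$p_k=\sum_{i=1}^n c_i\cdot x_{ik},$$

and we would like these to be close to the values $y_k$.

**The pred(25) criterion.** Minimizing $\sum_k (y_k-p_k)^2$ is computationally easy, but one faulty observation can move the answer arbitrarily far. The pred($\alpha$) criterion limits the influence of each observation: it only counts the predictions whose relative error is at most $\alpha$. The choice $\alpha=0.25$, customary in software engineering, is called pred(25) [4].

**What is known.** Ceberio, Kosheleva, and Kreinovich [3] proved that maximizing this count is NP-hard. They reduce from the problem of splitting a list of integers into two parts with equal sums. Their proof has three steps:

- an exact equation is simulated by two rescaled observations whose tolerance intervals meet in a single point;
- each integer gets a parameter and four observations, and a counting argument forces this parameter to be $1$ or $-1$;
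- one more parameter and four more observations express the equality of the sums.

**Related work.** The hardness of satisfying as many linear relations as possible was studied by Amaldi and Kann [1]. The ingredients of our reduction come from work on this and neighboring problems.

Natarajan [8] used the incidence matrix of an instance of exact cover by 3-sets to prove that sparse approximation is NP-hard; see also [6, problem MP5]. Charging for nonzero parameters through extra equations $c_i=0$ appears in the set cover reductions of Arora, Babai, Stern, and Sweedyk [2], where the equations for the elements are given a large weight. The fact that an uncovered element receives the prediction $0$ is used, for example, in [5, Theorem 1].

The closest reduction for regression with outliers is that of Price, Silwal, and Zhou [9, Appendix A], who treat exact fitting. They use two equations $c_i=0$ and $c_i=1$ for each set to make the parameters binary, and the equations for the elements then exclude overlapping sets. This last step does not survive every tolerance: for $\alpha\ge 1/3$, the values $c_i=c_j=3/4$ make each of $c_i$, $c_j$, and $c_i+c_j$ an acceptable prediction of $1$ in the sense of (1) below.

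**What we prove in this paper.** We prove the theorem of [3] for the same range of tolerances, namely all rational $\alpha\in(0,1)$. Neither the theorem nor the encoding of sets by an incidence matrix is new. Our contribution is to show that this encoding suffices in its barest form, with one observation per set and one per element. We need no rescaled pairs, no weights, and no step that forces the parameters to take discrete values.

The only result that we cite in the proof is the NP-hardness of exact cover by 3-sets. This is no heavier a starting point than that of [3]. Three-dimensional matching [7] is a special case of exact cover by 3-sets, and the textbook hardness proof for the equal-sums problem is itself a reduction from three-dimensional matching [6, Section 3.1].

## 2 Main Result and Its Proof

**Definition 1** ([3]). *Fix a rational number $\alpha\in(0,1)$. The* linear pred($\alpha$)-estimation problem *is the following.*

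- Given: *an integer $n$, tuples $(x_{1k},\ldots,x_{nk},y_k)$ of rational numbers for $k=1,\ldots,K$, and an integer $M<K$.*
- Check: *whether $c_1,\ldots,c_n$ can be chosen so that at least $M$ of the predictions $p_k=\sum_{i=1}^n c_i\cdot x_{ik}$ satisfy*

$$|y_k-p_k|\le\alpha\cdot|p_k|. \tag{1}$$

**Proposition 1.** *Linear pred($\alpha$)-estimation is NP-hard for each rational $\alpha\in(0,1)$.*

**Proof.** We reduce from *exact cover by 3-sets*, which is NP-hard [6, problem SP2]: given a set $U$ of $3q$ elements, $q\ge1$, and three-element subsets $S_1,\ldots,S_n$ of $U$, decide whether some $q$ of these subsets partition $U$.

We take one parameter $c_i$ for each set $S_i$ and build, in polynomial time, $K=n+3q$ tuples. We label each tuple by a subset of $U$.

- For each $i$, the tuple labeled $S_i$ has $x_i=1$, all other $x_j=0$, and $y=0$. It asks for $c_i\approx0$.
- For each $u\in U$, the tuple labeled $\{u\}$ has $x_i=1$ if $u\in S_i$, $x_i=0$ otherwise, and $y=1$. It asks for $\sum_{i:\,u\in S_i}c_i\approx1$.

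Call a tuple a *miss* if it violates (1). We take $M=K-q$, so the question is whether some parameters produce at most $q$ misses.

Suppose that $q$ of the sets partition $U$. Put $c_i=1$ for these sets and $c_i=0$ for the others. Every prediction is then exact, except in the $q$ tuples labeled by the chosen sets. So there are at most $q$ misses.

For the converse, we observe that *for any parameters, the labels of the misses cover $U$*. Indeed, let $u\in U$.

- If $c_i\ne0$ for some set $S_i$ containing $u$, then the tuple labeled $S_i$ is a miss, since $|c_i|>\alpha\cdot|c_i|$.
- Otherwise, the tuple labeled $\{u\}$ has prediction $0$ and $y=1$, so it is a miss.

Thus, if there are at most $q$ misses, then at most $q$ labels, each of size $1$ or $3$, cover $3q$ elements. These labels must be $q$ disjoint three-element sets, so they form the required partition. $\square$

*Comment 1: the other definition of relative error.* The error is often measured against the observed value, so that (1) is replaced by

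$$|y_k-p_k|\le\alpha\cdot|y_k|. \tag{2}$$

In [3], the definition uses (1), while the calculations use (2). Our proof needs only two facts: an exact prediction is not a miss, and a tuple is a miss whenever exactly one of $y_k$ and $p_k$ is zero. For $\alpha\in(0,1)$, both facts also hold for (2). So the proof covers both versions.

*Comment 2: a prescribed proportion of good predictions.* It is noted in [3] that hardness persists when the required proportion $M/K$ is, say, 90% or 99%. We obtain this for every fixed fraction $r/s$, where $0<r<s$ are integers. To the $K$ tuples above, add

- $rK-M$ copies of $(0,\ldots,0,0)$, which is never a miss, and
- $(s-r)K-q$ copies of $(0,\ldots,0,1)$, which is always a miss.

Both numbers are nonnegative, and there are now $sK$ tuples. At least $rK$ of them satisfy (1) if and only if at least $M$ of the original tuples do.

*Comment 3: positive observed values.* Definition 1 allows $y_k=0$, but quantities such as cost are positive. A shift of the parameters shows that hardness persists when all $y_k$ are positive.

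Let $d_u$ be the number of sets containing $u$, and let $L$ be the least integer greater than $n\cdot(1+\alpha)/(1-\alpha)$. In the reduction, change the observed value to $1$ in the tuples labeled $S_i$, and to $d_u+L$ in the tuples labeled $\{u\}$. Given a partition, put $c_i=1+L$ for its sets and $c_i=1$ for the others. Again, all but $q$ predictions are exact.

Conversely, the labels of the misses still cover $U$. Suppose that an element $u$ belongs to none of them. Then (1) gives $|c_i|\le1/(1-\alpha)$ whenever $u\in S_i$. Applying (1) to the tuple labeled $\{u\}$, we get

$$L\le d_u+L\le(1+\alpha)\cdot\Bigl|\sum_{i:\,u\in S_i}c_i\Bigr|\le n\cdot\frac{1+\alpha}{1-\alpha},$$

which contradicts the choice of $L$. The final counting step is unchanged.

## References

1. E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations", *Theoretical Computer Science*, 1995, Vol. 147, pp. 181–210.
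2. S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations", *Journal of Computer and System Sciences*, 1997, Vol. 54, pp. 317–331.
3. M. Ceberio, O. Kosheleva, and V. Kreinovich, *Optimizing pred(25) Is NP-Hard*, Technical Report UTEP-CS-15-06, University of Texas at El Paso, 2015.
4. S. D. Conte, H. E. Dunsmore, and V. Y. Shen, *Software Engineering Metrics and Models*, Benjamin/Cummings, Menlo Park, California, 1986.
5. D. Foster, H. Karloff, and J. Thaler, *Variable Selection is Hard*, arXiv:1412.4832, 2014.
6. M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979.
7. R. M. Karp, "Reducibility among combinatorial problems", in: R. E. Miller and J. W. Thatcher (eds.), *Complexity of Computer Computations*, Plenum, New York, 1972, pp. 85–103.
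8. B. K. Natarajan, "Sparse approximate solutions to linear systems", *SIAM Journal on Computing*, 1995, Vol. 24, pp. 227–234.
9. E. Price, S. Silwal, and S. Zhou, *Hardness and Algorithms for Robust and Sparse Optimization*, arXiv:2206.14354, 2022.
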